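# Necessary and Sufficient Conditions for Horizon-Free Reinforcement Learning with General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which classes of transition models can be learned with only polylogarithmic dependence on the planning horizon $H$. The class is arbitrary, and performance is measured in the worst case over the known parts of the MDP. We prove that four properties are equivalent: (i) horizon-free $\sqrt K$ regret over $K$ episodes; (ii) $\tilde O(\sqrt K)$ regret in the contextual bandit problem $H=1$; (iii) $\mathrm{polylog}(H)$ sample complexity at one fixed accuracy; and (iv) polylogarithmic growth of the star number and the log-covering number of the class. Quantitatively, bandit regret $\sqrt{dK}$ implies regret $\tilde O(d\sqrt K)$ at every horizon. The eluder dimension, on which earlier horizon-free bounds for general classes rely, is therefore not needed. We show that it becomes necessary when the regret must also adapt to the variance of the return. The proofs rest on a transfer inequality from single transitions to whole trajectories, with constants independent of $H$, and on a dichotomy that extracts a hard instance from every class with a large covering number.

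## 1 Introduction

In episodic reinforcement learning (RL), an agent makes $H$ decisions per episode in an unknown environment. Jiang and Agarwal (2018) asked whether a long horizon makes learning harder than in a bandit problem, once the return is normalized to $[0,1]$. A bound is called *horizon-free* if it depends on $H$ only polylogarithmically. Such bounds are known for time-homogeneous tabular, linear mixture and linear Markov decision processes (MDPs).

Huang et al. (2023) gave the first horizon-free bound for a general class of transition models, and Wang et al. (2024) obtained a similar guarantee by optimistic maximum likelihood. Both require an eluder dimension and a log-covering number to be small. These conditions are only known to be sufficient. They leave open whether classes outside their scope are hard, and whether a class can be easy as a bandit problem but hard at long horizons. We therefore ask:

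> *Which model classes admit horizon-free learning, and is the answer different from the answer for bandits?*

We answer this question for all model classes. Let $\mathfrak R(H,K)$ be the minimax regret of a class, as defined in Section 3. With no assumption on the class, we prove

$$
\mathfrak R(H,K)\le C\Big(1+\frac{\mathfrak R(1,T)^2}{T}\Big)\sqrt{K\log(eK)\log(eKH)},\qquad T=K^6H^2. \tag{1}
$$

Our contributions are as follows.

- **Sufficiency.** Optimistic posterior sampling has regret $O(\sqrt{\mathfrak s\,K\log\mathcal N\log K})$, where $\mathfrak s$ is the star number and $\mathcal N$ is the covering number. The horizon enters only through the scale at which these are measured. The star number never exceeds the eluder dimension, and it can be constant when the eluder dimension is polynomial in $KH$.
- **Necessity.** For every class, a large value of either $\mathfrak s$ or $\log\mathcal N$ forces large regret, already at $H=1$. At long horizons it also forces large sample complexity with two actions and one initial state. This gives the characterization and (1).
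- **Instance dependence.** A class admits regret that is both horizon-free and variance-dependent if and only if its eluder dimension and log-covering number are polylogarithmic. This is a strictly stronger requirement.

**Road Map.** Section 2 discusses earlier work and Section 3 gives the definitions. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. The remaining proofs are in the appendix.

**Notations.** We write $[n]=\{1,\dots,n\}$, and $C$ denotes a universal constant. By $\mathrm{polylog}(u)$ we mean a bound $a\log^b(2u)$, where $a,b$ may depend on the class. The squared Hellinger distance is $\mathrm{hel}(\nu,\nu')=1-\sum\sqrt{\nu\nu'}=\frac12\sum(\sqrt\nu-\sqrt{\nu'})^2$.

## 2 Related Work

**Horizon-Free Regret in RL.** For tabular MDPs, Wang et al. (2020) and Zhang et al. (2021) obtained polylogarithmic dependence on $H$. Zhou et al. (2026) attained the bandit rate in the leading term, up to logarithms, with no dependence on $H$. Chen (2026) showed that a slowly growing gap to that rate remains. Zhou and Gu (2022) treat linear mixture MDPs, and Zhang et al. (2024) treat linear MDPs. The works closest to ours are Huang et al. (2023) and Wang et al. (2024).

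**Instance-Dependent Regret in RL.** Both of those works give variance-dependent bounds. Our variance-dependent upper bound is a variant of theirs and uses the algorithm of Wang et al. (2024). The new part is the converse for every class. For contextual bandits, Foster et al. (2020) and Jia et al. (2024) proved eluder-based lower bounds on gap-dependent and variance-dependent regret, respectively. Our construction uses the one-sided feedback of apple tasting (Helmbold et al., 2000).

**RL with General Function Approximation.** The eluder dimension is due to Russo and Van Roy (2013). The star number is due to Hanneke and Yang (2015), and its real-valued form to Foster et al. (2020). Li et al. (2022) compare the two. The decision-estimation coefficient of Foster et al. (2021) describes a fixed problem up to an estimation term. They bound it for bandits by the square of the star number, and note that a small star number is not necessary for a fixed problem. This is consistent with our lower bounds, which range over the known parts of the MDP.

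We borrow several tools. The algorithm and its potential argument follow Zhang (2022) and Agarwal and Zhang (2022). Foster et al. (2024) used trajectory-level Hellinger distance to remove horizon factors in imitation learning. Splitting a packing into a tree follows Mendelson and Vershynin (2003), and using a tree as an adversary follows Littlestone (1988).

## 3 Preliminaries

**MDPs with General Function Approximation.** A *model class* is a nonempty set $\mathcal P$ of maps $p:\mathcal Z\to\Delta(\mathcal Y)$, where $\mathcal Z$ is a set and $\mathcal Y$ is a measurable space. It describes the unknown part of the dynamics.

**Definition 3.1 (MDP over $\mathcal P$).** An MDP over $\mathcal P$ has a countable state space $\mathcal S$, initial states $\mathcal S_1\subseteq\mathcal S$, a finite action set $\mathcal A$, a horizon $H$ and rewards $r_h(s,a,s')\ge0$. It also has a feature map $z:\mathcal S\times\mathcal A\to\mathcal Z$ and a kernel $g(\cdot\mid s,a,y)\in\Delta(\mathcal S)$. Each $p\in\mathcal P$ induces the time-homogeneous transitions

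$$
\mathbb P_p(s'\mid s,a)=\mathbb E_{y\sim p(z(s,a))}\,g(s'\mid s,a,y).
$$

The return $R=\sum_{h=1}^Hr_h(s_h,a_h,s_{h+1})$ must be at most $1$ almost surely, for every model, policy and initial state.

The agent knows everything except the true model $p^*\in\mathcal P$, and it observes the states. Taking $\mathcal Z=\mathcal S\times\mathcal A$ and $s'=y$ gives the setting of Huang et al. (2023), so our upper bounds apply there. Our lower bounds choose the known parts, as lower bounds for linear models choose the features. They never change $\mathcal P$.

Policies may be randomized and history-dependent. Let $V_p^\pi(s)$ be the expected return from $s$, let $V_p^*(s)$ be its maximum, and let $\pi_p$ be an optimal policy for $p$. In episode $k$, an adversary picks $s_1^k\in\mathcal S_1$ based on the past, and the agent runs a policy $\pi^k$. The regret is

$$
\mathrm{Regret}(K)=\sum_{k=1}^K\big[V^*_{p^*}(s_1^k)-V^{\pi^k}_{p^*}(s_1^k)\big].
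$$

We measure the difficulty of $\mathcal P$ in two ways. The *minimax regret* is

$$
\mathfrak R(H,K)=\sup_{\text{MDP of horizon }H}\ \inf_{\text{algorithm}}\ \sup_{p^*,\ \text{adversary}}\mathbb E\,\mathrm{Regret}(K).
$$

The case $H=1$ is the contextual bandit problem over $\mathcal P$. The *sample complexity* $\mathfrak K(H)$ concerns MDPs of horizon $H$ with two actions and one initial state. It is the least $K$ such that, in each such MDP, some algorithm outputs after $K$ episodes a policy with expected suboptimality at most $1/2000$ for every $p^*$.

**Star Number and Eluder Dimension.** We use the value-targeted function class of Ayoub et al. (2020) and Huang et al. (2023). A *test* is a pair $x=(z,V)$ with $z\in\mathcal Z$ and measurable $V:\mathcal Y\to[0,1]$. Put

$$
f_p(x)=\mathbb E_{y\sim p(z)}V(y).
$$

Let $\mathcal N(\alpha)$ be the least size of an $\alpha$-net $\mathcal P_\alpha\subseteq\mathcal P$ for the distance $\sup_x|f_p(x)-f_q(x)|=\sup_z\mathrm{TV}(p(z),q(z))$. Once a center $p_0$ is fixed, we write $\delta_p=f_p-f_{p_0}$.

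**Definition 3.2.** For $\alpha\in(0,1]$, the *star number* $\mathfrak s(\alpha)$ is the supremum of the $n$ for which there are models $p_0,\dots,p_n$ and tests $x_1,\dots,x_n$ with

$$
|\delta_{p_i}(x_i)|\ge\alpha\quad\text{and}\quad\sum_{j\ne i}\delta_{p_i}(x_j)^2<\alpha^2\qquad\text{for all }i\in[n].
$$

The *eluder dimension* $\mathfrak e(\alpha)$ is defined with the sum over $j<i$ instead. By convention both are at least $1$.

Clearly $\mathfrak s\le\mathfrak e$. A test can be *rescaled* by multiplying $V$ by a number in $[0,1]$, so both quantities are nonincreasing in $\alpha$.

**Linear Mixture MDPs.** Here $f_p(x)=\langle w_p,\phi(x)\rangle$, with $w_p\in\mathbb R^d$, $\|w_p\|_2\le B$ and $\|\phi(x)\|_2\le1$.

**Proposition 3.3.** For such a class, $\mathfrak s(\alpha)\le2d$ and $\log\mathcal N(\alpha)\le d\log(1+2B/\alpha)$.

*Proof.* The second bound is the usual volume estimate. For the first, take a star of size $n$ and let $U_{ij}=\delta_{p_i}(x_j)/\delta_{p_j}(x_j)$. This matrix has unit diagonal, rank at most $d$, and $\|U\|_F^2<2n$. Hence $n=\operatorname{tr}U\le\sqrt d\,\|U\|_F<\sqrt{2dn}$. ∎

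## 4 Main Results

### 4.1 Algorithm Description

**Algorithm 1 (Optimistic posterior sampling).** The inputs are a minimal $\alpha$-net $\mathcal P_\alpha$ and a rate $\lambda$. Let $\rho_1$ be uniform on $\mathcal P_\alpha$. For $k=1,\dots,K$:

1. Observe $s_1^k$, draw $p_k\sim\rho_k$, and run $\pi^k=\pi_{p_k}$.
2. Update

$$
\rho_{k+1}(q)\ \propto\ \rho_k(q)\,\exp\Big(\lambda\sqrt{V_q^*(s_1^k)}\Big)\prod_{h=1}^H\sqrt{\mathbb P_q(s^k_{h+1}\mid s_h^k,a_h^k)}.
$$

If all the new weights vanish, keep $\rho_{k+1}=\rho_k$.

The bonus favors models that promise a high return. Its square root makes the regret scale with the optimal value.

### 4.2 Computational Complexity

Each episode needs one planning call and one likelihood evaluation for each model in the net. The net may be exponentially large. Our results are statistical, and we do not claim the oracle efficiency of Huang et al. (2023).

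### 4.3 Regret Bounds

**Theorem 4.1 (Upper bound).** Let $\alpha=1/(K^2H)$ and suppose $\mathfrak s(\alpha)$ and $\mathcal N(\alpha)$ are finite. Set $\Gamma=10^4\,\mathfrak s(\alpha)\log(eK)$ and $\lambda=\min\{1,\sqrt{\log\mathcal N(\alpha)/(\Gamma K)}\}$. In every MDP over $\mathcal P$, Algorithm 1 satisfies

$$
\mathbb E\,\mathrm{Regret}(K)\le400\sqrt{\bar V K\,\mathfrak s(\alpha)\log\mathcal N(\alpha)\log(eK)}+19,
$$

where $\bar V=\sup_{s\in\mathcal S_1}V^*_{p^*}(s)\le1$.

*Proof.* See Appendix A. ∎

For a finite class we may use $|\mathcal P|$ and $\sup_\alpha\mathfrak s(\alpha)$, and then the bound does not involve $H$ at all. For linear mixture MDPs it is $\tilde O(d\sqrt K)$, which is optimal up to logarithms (Zhou and Gu, 2022).

For an integer $n\ge64$, call $\mathcal P$ *$(n,\alpha)$-rich* if

$$
\mathfrak s(\alpha)\ge2n\qquad\text{or}\qquad\log\mathcal N(\alpha)\ge7n\log(n/\alpha).
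$$

**Theorem 4.2 (Lower bound for every class).** Let $\mathcal P$ be $(n,\alpha)$-rich.

1. If $K\ge n$ and $KH\ge n^2/\alpha^2$, then $\mathfrak R(H,K)\ge\sqrt{nK}/1000$.
2. If $H\ge n^5/\alpha^2$, then $\mathfrak K(H)\ge n/2000$.

*Proof.* See Appendix B. ∎

At $H=1$, the hard instances are ordinary contextual bandits with Bernoulli rewards of mean $f_{p^*}(x)$. The two theorems combine into our main result.

**Theorem 4.3 (Characterization).** Inequality (1) holds for every model class. Moreover, the following are equivalent:

- (a) $\mathfrak R(H,K)\le\sqrt K\,\mathrm{polylog}(KH)$ for all $H,K$.
- (b) $\mathfrak R(1,K)\le\sqrt K\,\mathrm{polylog}(K)$ for all $K$.
- (c) $\mathfrak K(H)\le\mathrm{polylog}(H)$ for all $H$.
- (d) $\mathfrak s(\alpha)+\log\mathcal N(\alpha)\le\mathrm{polylog}(1/\alpha)$ for all $\alpha\in(0,1]$.

*Proof.* For (1), let $\alpha=1/(K^2H)$ and $n=\lceil10^6(1+\mathfrak R(1,T)^2/T)\rceil$. If $n>K$, then $\mathfrak R(H,K)\le K\le n\sqrt K$ and we are done. Otherwise $T\ge n^2/\alpha^2$. Since $\mathfrak R(1,T)<\sqrt{nT}/1000$, Theorem 4.2 shows that $\mathcal P$ is not $(n,\alpha)$-rich. Thus $\mathfrak s(\alpha)<2n$ and $\log\mathcal N(\alpha)<7n\log(K^3H)$, and Theorem 4.1 gives (1).

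Theorem 4.1 shows that (d) implies (a), and (b) is a special case of (a). To obtain (c) from (a), run $K=\mathrm{polylog}(H)$ episodes and output one of $\pi^1,\dots,\pi^K$ uniformly at random.

Finally, suppose (b) or (c) holds with exponent $b\ge0$, and put $n=\lceil\log^{2b+1}(1/\alpha)\rceil$. If $\mathcal P$ is $(n,\alpha)$-rich, apply Theorem 4.2 with $H=1$ and $K=\lceil n^2/\alpha^2\rceil$ in case (b), or with $H=\lceil n^5/\alpha^2\rceil$ in case (c). Either way $n=O(\log^{2b}(n/\alpha))$, which is false for small $\alpha$. So $\mathcal P$ is not $(n,\alpha)$-rich for small $\alpha$, and (d) follows by monotonicity. ∎

We next consider bounds that adapt to the total variance $\mathcal V_K=\sum_k\mathrm{Var}^{\pi^k}_{p^*}(R\mid s_1^k)$. Call an algorithm *$\Lambda$-adaptive* in a given MDP if, for every $p^*$ and every adversary,

$$
\mathbb E\,\mathrm{Regret}(K)\le\sqrt{\Lambda\,\mathbb E\mathcal V_K}+\Lambda .
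$$

**Theorem 4.4 (Variance-dependent regret).**

1. Every MDP over $\mathcal P$ has a $\Lambda$-adaptive algorithm with $\Lambda=C\,\mathfrak e(\alpha)\log(eK\mathcal N(\alpha))\log(eK)$, where $\alpha=1/(K^2H)$.
2. Let $n\ge1$ be an integer and $\alpha\in(0,1]$. If $\mathfrak e(\alpha)\ge2n$, $H\ge\alpha^{-2}$ and $K\ge2^{16}n^3$, then in some MDP over $\mathcal P$ every $\Lambda$-adaptive algorithm has $\Lambda\ge n/640$.
3. Hence $\Lambda=\mathrm{polylog}(KH)$ is achievable in all MDPs over $\mathcal P$ if and only if $\mathfrak e(\alpha)+\log\mathcal N(\alpha)\le\mathrm{polylog}(1/\alpha)$.

*Proof.* See Appendix C. ∎

### 4.4 Proof Sketch

**From Transitions to Trajectories.** Fix a center $p_0$, a scale $\alpha$ and an initial state. Let $D_\pi(q)$ be the squared Hellinger distance between the trajectory laws of $\pi$ under $q$ and under $p_0$. For a finitely supported nonnegative measure $\mu$ on $\mathcal P$, define

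$$
\theta_\mu(p)=\inf_{x:\,|\delta_p(x)|=\alpha}\ \sum_q\mu(q)\min\{1,\delta_q(x)^2/\alpha^2\},\qquad\inf\emptyset=\infty .
$$

A large $\theta_\mu(p)$ means that every test separating $p$ from $p_0$ also separates much of $\mu$ from $p_0$. The key lemma says that policies inherit this property at every horizon.

**Lemma 4.5 (Transfer).** For every policy $\pi$ and every real $\theta$ with $0\le\theta\le\theta_\mu(p)$,

$$
\theta\,\big(D_\pi(p)-13H\alpha\big)\le1170\sum_q\mu(q)D_\pi(q).
$$

The star number limits how often $\theta_\mu$ can be small.

**Lemma 4.6.** For every finitely supported probability measure $\rho$ and every $t>0$, we have $\rho\{p:\theta_\rho(p)<t\}\le4t\,\mathfrak s(\alpha)$.

Together, the lemmas bound the error of a sampled model by the information that its episode gives about an independent sample.

**A Star or a Tree.** For the lower bound, take a large packing of $\mathcal P$. If every test is nearly constant on almost all of it, then a random sample from it is a star. Otherwise some test splits off two large, well-separated parts, and we recurse. This produces a large star or a deep binary tree, and either one yields a hard MDP.

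## 5 Examples

Let $\mathcal Z=\{1,2,\dots\}$ and $\mathcal Y=\{0,1\}$, with models indexed by $i\ge1$.

**Horizon-Free without Variance Adaptivity.** Let $p_i(z)=\mathrm{Ber}(\mathbf 1\{z\ge i\}/z)$, a damped form of the threshold example of Foster et al. (2020). The first $\lceil1/\alpha\rceil$ models form an $\alpha$-net.

On a given test, all nonzero values of $|\delta_p|$ are equal, so the off-diagonal entries of a star vanish. Models on the same side of the center have nested sets of disagreement with it. A star therefore contains at most one model from each side, and $\mathfrak s(\alpha)\le2$.

On the other hand, let $n=\lfloor1/\alpha\rfloor$. With center $p_{n+1}$, the models $p_1,\dots,p_n$ and the tests $x_j=(j,\mathrm{id})$ show that $\mathfrak e(\alpha)\ge n$.

Thus $\mathfrak R(H,K)=O(\sqrt K\log(eKH))$, although eluder-based bounds are polynomial in $H$. By Theorem 4.4, variance adaptivity requires $\Lambda=\Omega(\min\{\sqrt H,K^{1/3}\})$ for large $H$ and $K$.

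**The Two Conditions Are Independent.** The class $p_i(z)=\mathrm{Ber}(\mathbf 1\{z\ge i\})$ has star number at most $2$ and infinite covering numbers for $\alpha<1$. The class $p_i(z)=\mathrm{Ber}(\mathbf 1\{z=i\}/z)$ has $\mathcal N(\alpha)\le\lceil1/\alpha\rceil$ and $\mathfrak s(\alpha)\ge\lfloor1/\alpha\rfloor$. Neither admits horizon-free learning.

## 6 Conclusion

A model class admits horizon-free RL exactly when its contextual bandit problem has $\tilde O(\sqrt K)$ regret. The star number and the covering number decide when this happens, and the eluder dimension replaces the star number when variance adaptivity is required.

The quantitative comparison is only polynomial: bandit regret $\sqrt{dK}$ gives $\tilde O(d\sqrt K)$, and we do not know whether $\tilde O(\sqrt{dK})$ always holds. An oracle-efficient algorithm under the same conditions also remains open.

## A Proof of Theorem 4.1

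The auxiliary Lemmas D.1–D.3 are proved in Appendix D.

### A.1 Proof of Lemma 4.5

**One transition.** Fix $(s,a)$. Write $\nu_q=\mathbb P_q(\cdot\mid s,a)$ and $\varepsilon(q)=\mathrm{hel}(\nu_q,\nu_{p_0})$, and let $\bar\varepsilon=\varepsilon(p)\mathbf 1\{\varepsilon(p)\ge\alpha\}$. We claim that

$$
\sum_q\mu(q)\min\{\varepsilon(q),\bar\varepsilon\}\ge\theta\bar\varepsilon/9. \tag{2}
$$

We may assume $\varepsilon(p)\ge\alpha$. With $0/0=0$, define

$$
W=\frac{\sqrt{\nu_p}-\sqrt{\nu_{p_0}}}{\sqrt{\nu_p}+\sqrt{\nu_{p_0}}}\in[-1,1].
$$

Then $(\nu_p-\nu_{p_0})W=2\bar\varepsilon$ and $\nu_{p_0}W^2\le2\bar\varepsilon$. Let $x=(z(s,a),V)$, where $V(y)=\sum_{s'}g(s'\mid s,a,y)(1+W(s'))/2$. Then $\delta_p(x)=\bar\varepsilon$, and Lemma D.1 gives

$$
|\delta_q(x)|\le\varepsilon(q)+2\sqrt{\varepsilon(q)\bar\varepsilon}.
$$

If $\varepsilon(q)\le\bar\varepsilon$, the right side is at most $3\sqrt{\varepsilon(q)\bar\varepsilon}$. Rescaling $x$ by $\alpha/\bar\varepsilon$ therefore yields

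$$
\theta\le\sum_q\mu(q)\min\{1,\delta_q(x)^2/\bar\varepsilon^2\}\le9\sum_q\mu(q)\min\{1,\varepsilon(q)/\bar\varepsilon\},
$$

which is (2).

**A trajectory.** Let $\varepsilon_h(q)$ and $\bar\varepsilon_h$ be these quantities at $(s_h,a_h)$. Put

$$
A_q=\sum_h\varepsilon_h(q),\qquad\bar A=\sum_h\bar\varepsilon_h\ge A_p-H\alpha,\qquad B_q=\sum_h\min\{\varepsilon_h(q),\bar\varepsilon_h\}.
$$

Since $B_q\le\min\{A_q,\bar A\}$, we have $\min\{1,A_q\}\ge B_q/\max\{1,\bar A\}$. Summing (2) over $h$ gives, on every trajectory,

$$
\sum_q\mu(q)\min\{1,A_q\}\ge\frac\theta9\min\{1,\bar A\}\ge\frac\theta9\big(\min\{1,A_p\}-H\alpha\big).
$$

Take expectations under $p_0$ and $\pi$, and apply Lemma D.2 to both sides. This gives $10\sum_q\mu(q)D_\pi(q)\ge\frac\theta9(D_\pi(p)/13-H\alpha)$, as claimed. ∎

### A.2 Proof of Lemma 4.6

Let $B=\{p:\theta_\rho(p)<t\}$. For $p\in B$, choose a test $x_p$ with $|\delta_p(x_p)|=\alpha$ at which the sum defining $\theta_\rho(p)$ is below $t$. Draw $p_1,\dots,p_n$ independently from $\rho$, where $n=\lceil1/(2t)\rceil$. Let $J=\{j:p_j\in B\}$, and for $j\in J$ let $b_{ij}=\min\{1,\delta_{p_i}(x_{p_j})^2/\alpha^2\}$. By independence,

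$$
\mathbb E\sum_{j\in J}\sum_{i\ne j}b_{ij}\le n\rho(B)(n-1)t\le n\rho(B)/2.
$$

Delete every $i\in J$ with $\sum_{j\in J\setminus\{i\}}b_{ij}\ge1$. For a survivor this sum is below $1$, so none of its terms is truncated. The survivors therefore form a star at scale $\alpha$. Their expected number is at least $n\rho(B)/2\ge\rho(B)/(4t)$. ∎

### A.3 Regret Analysis

Let $p_0\in\mathcal P_\alpha$ be within $\alpha$ of $p^*$. We first analyze the algorithm when $p_0$ is the true model. Write $\mathfrak s=\mathfrak s(\alpha)$ and $N=\mathcal N(\alpha)$.

**Decoupling.** Condition on the past and on $s_1^k$. Define

$$
m(p)=\mathbb E_{q\sim\rho_k}D_{\pi_p}(q),\qquad I_k=\mathbb E_{p\sim\rho_k}m(p),\qquad\theta(p)=\min\{1,\theta_{\rho_k}(p)\}.
$$

Let $t_0=1/(4\mathfrak sK)$. Lemma 4.6 gives $\rho_k\{\theta<t_0\}\le1/K$ and

$$
\mathbb E_{\rho_k}\big[\theta^{-1}\mathbf 1\{\theta\ge t_0\}\big]\le\int_0^{4\mathfrak sK}\min\{1,4\mathfrak s/u\}\,du=4\mathfrak s\log(eK).
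$$

When $\theta(p)\ge t_0$, Lemma 4.5 gives $D_{\pi_p}(p)\le13/K^2+1170\,m(p)/\theta(p)$. Otherwise we use $D_{\pi_p}(p)\le1$. By Cauchy–Schwarz,

$$
\mathbb E_{p\sim\rho_k}\sqrt{2D_{\pi_p}(p)}\le7/K+\sqrt{\Gamma I_k}. \tag{3}
$$

**The potential.** Let $u_k(q)=\sqrt{V_q^*(s_1^k)}-\sqrt{V^*_{p_0}(s_1^k)}\in[-1,1]$ and $\bar u_k=\mathbb E_{\rho_k}u_k$. Let $L_k(q)$ be the square root of the likelihood ratio of $q$ to $p_0$ on episode $k$. Given $\pi^k$, its conditional mean is $1-D_{\pi^k}(q)$. The update rule and $\log x\le x-1$ give

$$
-\log N\le\sum_k\log\frac{\rho_k(p_0)}{\rho_{k+1}(p_0)}\le\sum_k\Big(\mathbb E_{q\sim\rho_k}\big[e^{\lambda u_k(q)}L_k(q)\big]-1\Big).
$$

For $|x|\le1$ we have $1/3\le e^x\le1+x+x^2$. So the $k$-th term on the right has conditional mean at most $\lambda\bar u_k+\lambda^2-I_k/3$. Hence

$$
\mathbb E\sum_k\big(I_k/3-\lambda\bar u_k\big)\le\log N+\lambda^2K. \tag{4}
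$$

**Conclusion.** Define

$$
G=\sum_k\Big(\sqrt{V^*_{p_0}(s_1^k)}-\sqrt{V^{\pi^k}_{p_0}(s_1^k)}\Big)\in[0,K].
$$

We claim that $\mathbb EG\le2\sqrt{\Gamma K\log N}+7$. This is trivial if $N=1$ or $\lambda=1$, so assume otherwise.

If $P_p^\pi$ denotes the trajectory law, then $\sqrt{V_p^\pi}$ is the $\ell_2$ norm of $\sqrt{R\,P_p^\pi}$. The triangle inequality gives $\sqrt{V_p^\pi}-\sqrt{V_{p_0}^\pi}\le\sqrt{2D_\pi(p)}$. By (3), the $k$-th term of $G$ has conditional mean at most

$$
-\bar u_k+\sqrt{\Gamma I_k}+\frac7K\le-\bar u_k+\frac{I_k}{3\lambda}+\frac{3\lambda\Gamma}4+\frac7K.
$$

Now (4) gives $\mathbb EG\le(\log N)/\lambda+\lambda\Gamma K+7$, which proves the claim.

By Lemma D.3, $\sqrt{V^*_{p_0}}\le\sqrt{\bar V}+1/K$. The regret under $p_0$ is thus at most $2(\sqrt{\bar V}+1/K)G\le2\sqrt{\bar V}G+2$. By the same lemma, passing from $p_0$ to $p^*$ adds at most $3$. The total is $4\sqrt{\bar V\Gamma K\log N}+19$. ∎

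## B Proof of Theorem 4.2

### B.1 Coins and Votes

A *coin* is a function $c(p)=\kappa(f_p(x)-\tau)$, where $x=(z,V)$ is a test, $\tau\in[0,1]$ and $|\kappa|\le1/4$. One transition can flip it: draw $y\sim p(z)$ and record heads with probability $1/2+\kappa(V(y)-\tau)$. The overall probability of heads is $1/2+c(p)\in[1/4,3/4]$. Two such flips with biases $u,u'$ have KL divergence at most $6(u-u')^2$.

A *vote* flips a coin an odd number $m$ of times and *passes* if most flips are heads. It takes $m$ transitions, the first being the one that leaves the decision state. The state stores the coin, the number of flips and the number of heads, so the MDP is time-homogeneous. Unused steps are spent in an absorbing state with no reward.

The passing probability $G_m(u)$ at bias $u$ is increasing, with $G_m(0)=1/2$. Write $m=2j+1$. Since $\binom{2j}j4^{-j}\ge(2m)^{-1/2}$,

$$
G_m'(u)=m\binom{2j}j\Big(\frac14-u^2\Big)^j\ge\sqrt{m/2}\,(1-2mu^2)\ge\frac{\sqrt m}2\qquad\text{if }mu^2\le\frac18. \tag{5}
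$$

### B.2 A Star or a Tree

**Lemma B.1.** Let $\mathcal P$ be $(n,\alpha)$-rich and let $\eta=n^{-2}$. At least one of the following holds for all $0<\gamma\le\alpha/(64\sqrt n)$.

- **Star.** There are models $p_0,\dots,p_n$ and coins $c_1,\dots,c_n$ such that $c_j(p_0)=0$, $c_j(p_j)=\gamma$ and $\sum_{i=1}^nc_j(p_i)^2\le4\gamma^2$ for all $j$.
- **Tree.** There are models $p_\sigma$ for $\sigma\in\{\pm1\}^n$, and coins $c_v$ for sign strings $v$ of length below $n$, such that $|c_{\sigma_{<\ell}}(p_\sigma)-\sigma_\ell\gamma|\le\eta\gamma$ for all $\sigma$ and $\ell\in[n]$.

*Proof.* Suppose first that $\mathfrak s(\alpha/4)\ge2n$. Take a star of size $2n$ at that scale, and set $c_j(p)=\gamma\,\delta_p(x_j)/\delta_{p_j}(x_j)$. These are coins, and $\sum_{i,j}c_j(p_i)^2<4n\gamma^2$. Fewer than $n$ indices $j$ have $\sum_ic_j(p_i)^2>4\gamma^2$. Keeping $n$ of the others gives the first alternative.

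Now suppose $\mathfrak s(\alpha/4)<2n$. Richness then gives $\mathcal N(\alpha)\ge(n/\alpha)^{7n}$, so there is a finite set of at least $(n/\alpha)^{7n}$ models with pairwise distances above $\alpha$. Put

$$
\Delta=\frac\alpha{8\sqrt n},\qquad J=\Big\lceil\frac1{\eta\Delta}\Big\rceil,\qquad\omega=\frac1{16n^2J}\ge\frac\alpha{n^6}.
$$

Divide $[0,1]$ into $J$ equal bins. Let $U$ be any subset of the separated set with $|U|\ge8n$. Call a bin *heavy* for a test $x$ if it contains $f_p(x)$ for at least $\omega|U|$ models $p\in U$.

*Claim: some test has two heavy bins whose centers are at least $\Delta$ apart.*

Suppose not. Then for each $x$, the heavy bins lie in an interval $I_x$ of length at most $(1+\eta)\Delta$. This interval contains $f_p(x)$ for all but a fraction $1/(16n^2)$ of $U$. Let $b(x)$ be its midpoint. By separation, at most one $p\in U$ satisfies $\sup_x|f_p(x)-b(x)|\le\alpha/2$. Every other $p\in U$ has a test $x_p$ with $|f_p(x_p)-b(x_p)|>\alpha/2$.

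Draw $p_0,\dots,p_{2n}$ independently and uniformly from $U$. The exceptional model appears among $p_1,\dots,p_{2n}$ with probability at most $1/4$. There are $4n^2$ pairs $(i,j)$ with $j\ge1$ and $i\ne j$. The probability that one of them has $x_{p_j}$ defined and $f_{p_i}(x_{p_j})\notin I_{x_{p_j}}$ is at most $1/4$. Some draw avoids both events. For that draw and every $i\in[2n]$,

$$
|\delta_{p_i}(x_{p_i})|\ge\frac\alpha2-\Delta\ge\frac\alpha4,\qquad\sum_{j\ne i}\delta_{p_i}(x_{p_j})^2\le2n(1+\eta)^2\Delta^2<\frac{\alpha^2}{16}.
$$

This contradicts $\mathfrak s(\alpha/4)<2n$ and proves the claim.

Let $x$ be the test from the claim. Let $a_-<a_+$ be the two centers, and let $U_\pm$ be the models of $U$ in the two bins. Since $\gamma\le\Delta/8$, the function

$$
c(p)=\frac{2\gamma}{a_+-a_-}\Big(f_p(x)-\frac{a_++a_-}2\Big)
$$

is a coin. It is within $\eta\gamma$ of $\pm\gamma$ on $U_\pm$, and $|U_\pm|\ge\omega|U|$.

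Start from the whole separated set and split recursively to depth $n$. Every set obtained has size at least $(n/\alpha)^{7n}\omega^n\ge8n$, so the claim always applies. Choosing one model from each leaf gives the second alternative. ∎

### B.3 Proof of Part 1

Let $m\ge H/2$ be the largest odd integer not exceeding $H$, and let $\gamma=\frac1{100}\sqrt{n/(Km)}$. The hypotheses give $\gamma\le\alpha/(64\sqrt n)$ and $m\gamma^2\le10^{-4}$. In both constructions an episode consists of one vote, which pays $1$ if it passes.

**Star.** There is one initial state, and action $j\in[n]$ starts a vote on $c_j$. Call $j$ *good for $i$* if $c_j(p_i)>\gamma/2$. Each action is good for at most $16$ indices. By (5), an action that is not good for $i$ loses at least $\sqrt m\gamma/4$ under $p_i$.

Let $P_i$ be the law of the interaction under $p_i$, and let $N_i$ count the episodes whose action is good for $i$. The chain rule gives

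$$
\sum_{i=1}^n\mathrm{KL}(P_0\|P_i)\le24Km\gamma^2=24n/10^4.
$$

By the Pinsker and Jensen inequalities,

$$
\frac1n\sum_i\mathbb E_iN_i\le\frac{16K}n+K\sqrt{12/10^4}\le\frac K2.
$$

Some $p_i$ therefore has expected regret at least $K\sqrt m\gamma/8=\sqrt{nK}/800$.

**Tree.** Draw $\sigma$ uniformly and let $p^*=p_\sigma$. Use $n$ blocks of $B=\lfloor K/n\rfloor$ episodes, followed by arbitrary episodes. In block $\ell$ the initial state is $v=\sigma_{<\ell}$, and action $b\in\{\pm1\}$ starts a vote on $b\,c_v$. By (5), the action $-\sigma_\ell$ loses at least $\sqrt m\gamma/2$.

Let $\sigma'$ differ from $\sigma$ only in coordinate $\ell$. The two instances have the same initial states through block $\ell$. The KL divergence between their interactions through that block is at most

$$
6Bm\big[n(2\eta\gamma)^2+4(1+\eta)^2\gamma^2\big]\le30Bm\gamma^2\le0.003.
$$

Their total variation distance is thus at most $0.04$. Averaged over $\sigma$, each action in block $\ell$ is wrong with probability at least $0.48$. Since $nB\ge K/2$, the average regret is at least $0.12K\sqrt m\gamma\ge\sqrt{nK}/1000$. ∎

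### B.4 Proof of Part 2

Suppose for contradiction that $K_0=\mathfrak K(H)<n/2000$.

**Star.** Let the agent select $j$ through $\lceil\log_2n\rceil$ binary actions, duplicating choices if necessary. At least $n/\alpha^2$ steps remain, so the star argument above applies with $K=n$ and gives regret at least $n/1000$. However, learning for $K_0$ episodes and then repeating the output policy gives regret at most $K_0+n/2000<n/1000$, a contradiction.

**Tree.** Let $\gamma=\alpha/(64\sqrt n)$, and let $m$ be the least odd integer with $m\gamma^2\ge\log n$. Then $m\gamma^2\le2\log n$ and $nm\le H$.

Every episode starts at the root. At node $v$, action $b$ starts a vote on $b\,c_v$. If it passes, the agent moves to the child $vb$. Otherwise it moves to the absorbing state. Reaching depth $n$ pays $1$. By Hoeffding's inequality, following $\sigma$ under $p_\sigma$ has value at least $1-ne^{-2m\gamma^2(1-\eta)^2}\ge3/4$.

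Draw $\sigma$ uniformly, run the learner, and then run its output policy once. This uses at most $K_0+1\le n/8$ episodes, and hence at most $n^2/8$ votes. We bound the probability that the last episode succeeds in three steps.

1. Replace the bias of each coin $c_{\sigma_{<\ell}}$ by exactly $\sigma_\ell\gamma$. The KL divergence between the two interactions is at most $6m\eta^2\gamma^2n^2/8\le0.002$. So probabilities change by at most $0.04$.
2. In the modified process, call a vote on the path $\sigma$ *faulty* if it passes a wrong action or fails the right one. Each such vote is faulty with probability at most $n^{-2}$. A faulty vote therefore occurs with probability at most $1/8$.
3. Stop at the first faulty vote. Until then the agent visits only nodes on the path. When it first reaches $\sigma_{<\ell}$, its history depends on $\sigma$ only through $\sigma_{<\ell}$. Its first action there is thus wrong with conditional probability $1/2$, and a wrong action ends the episode. Success requires that at most $n/8$ of these $n$ first actions are wrong. This has probability at most $\Pr(\mathrm{Bin}(n,1/2)\le n/8)\le e^{-18}$.

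The average value of the output policy is therefore below $1/4$. Its expected suboptimality exceeds $1/2$ for some $\sigma$, a contradiction. ∎

## C Proof of Theorem 4.4

### C.1 Proof of Part 1

Let $\beta=\log(eK\mathcal N(\alpha))$. In episode $k$, let $\mathcal C_k$ contain the models of $\mathcal P_\alpha$ whose log-likelihood on past transitions is within $2\beta$ of the maximum. Choose $p_k\in\mathcal C_k$ maximizing $V_p^*(s_1^k)$, and run $\pi^k=\pi_{p_k}$.

By Lemma D.3, we may assume that the true model is some $p_0\in\mathcal P_\alpha$. Write $D_k(q)$ for $D_{\pi^k}(q)$ at the initial state $s_1^k$, and define $L_k$ as in Appendix A.3.

**Concentration.** For each $q$, the product $\prod_{j<k}L_j(q)e^{D_j(q)}$ is a nonnegative supermartingale. By Ville's inequality and a union bound, with probability at least $1-1/K$ all these products stay at most $e^\beta$. On this event $p_0\in\mathcal C_k$ for all $k$. Moreover, $p_k\in\mathcal C_k$ implies $\prod_{j<k}L_j(p_k)\ge e^{-\beta}$, so

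$$
\sum_{j<k}D_j(p_k)\le2\beta. \tag{6}
$$

**Counting inaccurate episodes.** Fix $t\in[26/K^2,1]$ and let $J=\{k:D_k(p_k)>t\}$. For $j\in J$, let $\mu_j$ be the counting measure of the models $p_k$ with $k\in J$ and $k>j$. Lemma 4.5 gives

$$
\theta_{\mu_j}(p_j)\le\frac{2340}t\sum_{k\in J,\,k>j}D_j(p_k).
$$

Choose a test $x_j$ with $|\delta_{p_j}(x_j)|=\alpha$ that comes within $1$ of this infimum. Put $b_{kj}=\min\{1,\delta_{p_k}(x_j)^2/\alpha^2\}$. By (6),

$$
\sum_{j,k\in J,\ j<k}b_{kj}\le|J|(1+4680\beta/t)\le5000\beta|J|/t.
$$

Retain each index of $J$ independently with probability $\omega=t/(10^4\beta)$. Then delete each retained $k$ for which the sum of $b_{kj}$ over retained $j<k$ is at least $1$. The survivors form an eluder sequence at scale $\alpha$, and their expected number is at least $\omega|J|/2$. Hence $|J|\le2\cdot10^4\beta\,\mathfrak e(\alpha)/t$. Integrating over $t$, with the bound $|J|\le K$ for $t<26/K^2$, gives

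$$
\sum_kD_k(p_k)\le C\beta\,\mathfrak e(\alpha)\log(eK).
$$

**Regret.** By optimism, the regret of episode $k$ is at most $V_{p_k}^{\pi^k}(s_1^k)-V_{p_0}^{\pi^k}(s_1^k)$. Lemma D.1 with $W=R-V^{\pi^k}_{p_0}(s_1^k)$ bounds this by

$$
2D_k(p_k)+2\sqrt{2D_k(p_k)\,\mathrm{Var}_{p_0}^{\pi^k}(R\mid s_1^k)}.
$$

Sum over $k$ and apply the Cauchy–Schwarz and Jensen inequalities. The failure event contributes at most $1$ to the expected regret. ∎

### C.2 Proof of Parts 2 and 3

Let $m$ be the largest odd integer not exceeding $H$, and let $\gamma=1/(16\sqrt m)\le\alpha/8$. From an eluder sequence of length $2n$, define the coins

$$
c_j(p)=2\gamma\,\delta_p(x_j)/\delta_{p_j}(x_j)-\gamma .
$$

Then $c_j(p_0)=-\gamma$, $c_j(p_j)=\gamma$, and $\sum_j\sum_{i>j}(c_j(p_i)-c_j(p_0))^2<8n\gamma^2$. Keep $n$ indices $j$ whose inner sum is at most $8\gamma^2$, and relabel them in order.

At the initial state $j\in[n]$, a *safe* action pays exactly $1/2$. A *risky* action starts a vote on $c_j$, which pays $1$ if it passes. By (5), the risky action is worse by at least $1/32$ under $p_0$, and better by at least $1/32$ under $p_j$. Present the states $1,\dots,n$ in order, in blocks of $B=\lfloor K/n\rfloor$ episodes, and use state $n$ for any remaining episodes.

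Consider a $\Lambda$-adaptive algorithm. We may assume $\Lambda\le n$. Let $M$ be its expected number of risky actions under $p_0$. Since $\mathrm{Var}(R)\le\mathbb E(R-1/2)^2$, we have $\mathbb E_0\mathcal V_K\le M/4$. Hence

$$
M/32\le\sqrt{\Lambda M}/2+\Lambda\le M/64+5\Lambda,\qquad\text{so}\qquad M\le320\Lambda.
$$

Let $E_i$ be the event that block $i$ contains a risky action, and let $P_i$ be the law of the interaction under $p_i$. Adaptivity gives $P_i(E_i^c)B/32\le\sqrt{nK}/2+n\le\sqrt{nK}$. Since $B\ge K/(2n)$ and $K\ge2^{16}n^3$, it follows that $P_i(E_i)\ge3/4$.

Stop the interaction when the first risky action of block $i$ is chosen, or at the end of that block. The stopped history determines $E_i$, and it contains flips only of the coins $c_j$ with $j<i$. Let $\mathrm{KL}_i$ be the divergence between its laws under $p_0$ and $p_i$. The chain rule gives $\sum_i\mathrm{KL}_i\le48m\gamma^2M\le M/4$. Also $\sum_iP_0(E_i)\le M$. By Pinsker's inequality,

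$$
\frac34\le\frac1n\sum_iP_i(E_i)\le\frac Mn+\sqrt{\frac M{8n}}.
$$

Thus $M\ge n/2$ and $\Lambda\ge n/640$, which proves part 2.

In part 3, sufficiency follows from part 1. Conversely, suppose $\Lambda\le a\log^b(2KH)$ is always achievable. Since $\mathcal V_K\le K$, Theorem 4.3 bounds $\log\mathcal N$. Now apply part 2 with $n=\lceil\log^{b+1}(1/\alpha)\rceil$, $H=\lceil\alpha^{-2}\rceil$ and $K=2^{16}n^3$. For small $\alpha$ we have $\Lambda<n/640$, so $\mathfrak e(\alpha)<2n$. ∎

## D Auxiliary Lemmas

We write $\nu W$ for the mean of $W$ under $\nu$. The first lemma is standard.

**Lemma D.1.** If $|W|\le1$ and $\varepsilon=\mathrm{hel}(\nu,\nu_0)$, then $|(\nu-\nu_0)W|\le2\varepsilon+2\sqrt{2\varepsilon\,\nu_0W^2}$.

*Proof.* Write $\nu-\nu_0=(\sqrt\nu-\sqrt{\nu_0})^2+2\sqrt{\nu_0}(\sqrt\nu-\sqrt{\nu_0})$, and apply Cauchy–Schwarz to the second term. ∎

Estimates of the next kind belong to the theory of Hellinger processes (Jacod and Shiryaev, 2003). We include a direct proof.

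**Lemma D.2.** Let $\varepsilon_h=\mathrm{hel}(\mathbb P_q(\cdot\mid s_h,a_h),\mathbb P_{p_0}(\cdot\mid s_h,a_h))$ and $A=\sum_{h=1}^H\varepsilon_h$. With expectations taken under $p_0$ and $\pi$,

$$
\tfrac1{10}\,\mathbb E\min\{1,A\}\le D_\pi(q)\le13\,\mathbb E\min\{1,A\}.
$$

*Proof.* Let $\mathcal G_h$ be generated by the trajectory through $(s_h,a_h)$, and let $\mathcal G_{H+1}$ be generated by the whole trajectory. Let $\xi_h$ be the square root of the likelihood ratio of $q$ to $p_0$ on transition $h$, and let $Z_h=\prod_{i<h}\xi_i$. Then

$$
\mathbb E[\xi_h\mid\mathcal G_h]=1-\varepsilon_h,\qquad\mathbb E[\xi_h^2\mid\mathcal G_h]\le1,\qquad\mathbb E[(1-\xi_h)^2\mid\mathcal G_h]\le2\varepsilon_h.
$$

So $Z$ and $Z^2$ are supermartingales, and

$$
D:=D_\pi(q)=1-\mathbb EZ_{H+1}=\mathbb E\sum_hZ_h\varepsilon_h.
$$

For the lower bound, let $\tau$ be the first $h\le H$ with $Z_h<1/2$, or $H+1$ if there is none. By optional stopping,

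$$
\Pr(\tau\le H)\le4\,\mathbb E(1-Z_\tau)^2\le8(1-\mathbb EZ_\tau)\le8D.
$$

On $\{\tau=H+1\}$ we have $A\le2\sum_hZ_h\varepsilon_h$. Hence $\mathbb E\min\{1,A\}\le10D$.

For the upper bound, let $\psi(u)=2(1-u)/(1+u)$. For $u\ge0$ we have $1-u\le\psi(u)$ and $|\psi(u)|\le2$. Direct calculation gives

$$
\psi(u\xi)-\psi(u)=\frac{4u(1-\xi)}{(1+u)^2}+\frac{4u^2(1-\xi)^2}{(1+u)^2(1+u\xi)}.
$$

Therefore $\mathbb E[\psi(Z_{h+1})-\psi(Z_h)\mid\mathcal G_h]\le9\varepsilon_h$.

Let $\tau'$ be the first $h\le H$ with $\sum_{i\le h}\varepsilon_i>1$, or $H+1$ if there is none. This is a stopping time, and $\psi(Z_1)=0$, so

$$
\mathbb E\psi(Z_{\tau'})\le9\,\mathbb E\sum_{h<\tau'}\varepsilon_h\le9\,\mathbb E\min\{1,A\}.
$$

Finally, $D\le\mathbb E\psi(Z_{H+1})\le\mathbb E\psi(Z_{\tau'})+4\Pr(A>1)\le13\,\mathbb E\min\{1,A\}$. ∎

**Lemma D.3.** Let $p_0$ be within $1/(K^2H)$ of $p^*$. The mean and the variance of the return of any policy differ by at most $K^{-2}$ between the two models. For a fixed algorithm and adversary, replacing the true model $p^*$ by $p_0$ changes $\mathbb E\,\mathrm{Regret}(K)$ by at most $3$ and $\mathbb E\mathcal V_K$ by at most $2$.

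*Proof.* Couple the two models one transition at a time. The trajectory laws are within $K^{-2}$ in total variation, and the laws of the whole interaction are within $1/K$. The first statement follows because $R\in[0,1]$ and $\mathrm{Var}(R)=\min_{c\in[0,1]}\mathbb E(R-c)^2$. On a fixed interaction, the regret then changes by at most $2/K$ and $\mathcal V_K$ by at most $1/K$. Both lie in $[0,K]$, so the change of law adds at most $1$ to each. ∎
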